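# Sparse Learning with Minimal Memory for Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse online-to-batch conversion produces exact zeros by keeping an average gradient for every feature, including the features it discards. We ask how much must be remembered about a feature while its weight is zero. We study ℓ₁-regularized, smooth, strongly convex problems with bounded gradient noise and strict complementarity, and coordinatewise methods that read one example per step. The answer has three levels. With no memory for zero weights, every consistent method fails forever to settle on the optimal support on some problem. The best possible expected number of support errors in $T$ steps, at an $O(1/t)$ convergence rate, is then of order $\log T$. With one bit per zero weight, the support can be identified in finite time almost surely, but every consistent method has infinite expected identification time on some problem. With three memory states per zero weight, the expected time can be made finite. A single scheme attains all three levels, with $O(1/t)$ expected error at every iterate.

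## Introduction

Sparse learning is commonly posed as the Stochastic Composite Optimization (SCO) problem

$$\min_{w\in\mathbb R^d}\ \phi(w)=F(w)+\beta\|w\|_1,\qquad F(w)=\mathbb E_z f(w,z),\tag{1}$$

where the examples $z$ arrive one at a time. One wants a small objective value, and also weights that are exactly zero on the irrelevant features.

Zhang et al. (2014) observed that standard stochastic methods meet the first goal and miss the second. Averaging fills in zeros, and the last iterate is thresholded at a level that vanishes with the step size. Their remedy is a sparse online-to-batch conversion. From an approximate solution $\bar w$ and an average $\bar g$ of many stochastic gradients, it returns

$$\widetilde w=\arg\min_w\ \langle\bar g,w\rangle+\frac L2\|w-\bar w\|^2+\beta\|w\|_1.\tag{2}$$

The vector $\bar g$ is dense: in order to discard a feature, the method keeps a real number about it. Yet saving storage is one of the original reasons for sparse online learning (Langford, Li, and Zhang 2009). This raises the question of the present paper. *How much of $\bar g$ does exact sparsity need?*

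We allow a method $m$ memory states for each weight that is currently zero, so $m=1$ means no memory and $m=2$ means one bit. Let $N_T$ count the support errors in the first $T$ iterates, and let $\tau$ be the time from which the support is always correct. Under the assumptions in the abstract, we prove the following.

| States | Achieved on every problem | Forced on some problem, for every consistent method |
|---|---|---|
| $m=1$ | $\mathbb EN_T=O(\log T)$ | $\tau=\infty$ a.s.; $\mathbb EN_T=\Omega(\log T)$ if the rate is $O(1/t)$ |
| $m=2$ | $\tau<\infty$ a.s. | $\mathbb E\tau=\infty$ |
| $m=3$ | $\mathbb E\tau<\infty$ | |

The lower bounds allow unlimited memory for nonzero weights. Our scheme stores nothing about a nonzero weight except its value.

The main difficulty is to keep the $O(1/t)$ rate. A forgotten feature may be relevant, its signal may be as weak as the statistical error, and the signal changes as other weights move. We spread one conversion step over many examples and let each weight serve as its own gradient accumulator. A weight that reaches zero is dropped until the next round. A small outward push protects weak relevant features from being dropped too early.

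## Related Work

We briefly review three lines of work.

### Sparse Online Learning

Truncated gradient (Langford, Li, and Zhang 2009) and FOBOS (Duchi and Singer 2009) keep no gradient statistics for zero weights. McMahan et al. (2013) save memory by admitting new features at random. Orthant steps, in which a weight stops when it reaches zero, are used by Andrew and Gao (2007) and Chen et al. (2020). We borrow random admission and orthant steps.

### Support Identification

Proximal and projected stochastic gradient methods can fail to identify the optimal support or active set (Poon, Liang, and Schönlieb 2018; Duchi and Ruan 2021). These counterexamples concern particular update rules.

Identification has been proved for dual averaging (Lee and Wright 2012; Duchi and Ruan 2021), variance reduction (Poon, Liang, and Schönlieb 2018; Dai et al. 2023), and normal map methods (Qiu, Jiang, and Milzarek 2025). Each keeps a real number for every zero coordinate. So does a growing mini-batch when examples arrive one at a time. We reduce this to one bit, without a finite-sum assumption, and show that the bit is necessary. To our knowledge, the memory needed for identification has not been studied before.

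### Hypothesis Testing with Finite Memory

Cover (1969) showed that a time-varying four-state machine can test the bias of a coin by waiting for long runs. Koplowitz (1975) determined the least number of states for such tests. Our admission tests use this idea, in the form of the tribes formula (Ben-Or and Linial 1985) and its dual. Such formulas also appear in the coin problem (Brody and Verbin 2010).

Theorem 4(a) adapts the classical obstruction from bounded likelihood ratios (see Drakopoulos, Ozdaglar, and Tsitsiklis 2013). Theorem 4(b) uses the change of measure of Lai and Robbins (1985), and our outward push resembles their optimistic indices. The main new ingredients are the convergence analysis for coupled coordinates and the moment barrier for one bit.

## Preliminary and Notation

Fix $d$ and positive numbers $\beta,\sigma,\lambda\le L$. These are known to the method. An *instance* is a problem (1) with i.i.d. examples such that $F$ is $\lambda$-strongly convex and $L$-smooth on $\mathbb R^d$, and

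$$\mathbb E\nabla f(w,z)=\nabla F(w),\qquad |\nabla_if(w,z)-\nabla_iF(w)|\le\sigma\quad\text{for all }w,z,i.$$

Ridge-regularized logistic regression with bounded features is an example. Bounded noise replaces the bounded-gradient assumption of Zhang et al. (2014).

Write $\|\cdot\|$ for the Euclidean norm, $\kappa=L/\lambda$, and $G^2=\|\nabla F(0)\|^2+d\sigma^2$. Let $w_*$ be the minimizer and $\mathcal S$ its support. The instance has *margin* $\gamma\in(0,\sigma]$ if

$$|\nabla_iF(w_*)|\le\beta-\gamma\quad\text{for all }i\notin\mathcal S.$$

Strict complementarity says that some positive margin exists. Our scheme does not know $\gamma$.

An *$m$-state method* holds a pair $(w_{t,i},\omega_{t,i})$ for each coordinate, with a fixed initial value. At step $t$ it reads one fresh example $z_t$. The new pair is a measurable function of $t$, $i$, the old pair, $\nabla_if(w_t,z_t)$, and fresh randomness. The only restriction on the register $\omega$ is

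$$w_{t,i}=0\ \Longrightarrow\ \omega_{t,i}\in\{1,\dots,m\}.$$

For example, FOBOS is a one-state method. A method is *consistent* if $w_t\to w_*$ in probability on every instance. We measure sparsity by

$$N_T=\sum_{t\le T}|\operatorname{supp}(w_t)\,\triangle\,\mathcal S|,\qquad \tau=\inf\{t:\operatorname{supp}(w_{t'})=\mathcal S\text{ for all }t'\ge t\}.$$

Throughout, $C$ denotes an absolute constant. The letter $A$ denotes a constant that may depend on the instance, its margin and the method, but not on time. Both may change from line to line.

## The Proposed Scheme for Sparse Learning

The scheme works in rounds, each with two stages. In *admission*, a test called a gate gives some zero weights a tiny nonzero value. In *descent*, the nonzero weights take stochastic gradient steps, and zero weights stay at zero. All proofs are in the appendix.

Set

$$c=10^{-4},\qquad h=\frac cL,\qquad\alpha=\frac{c^2}{4\kappa},\qquad n_k=\lceil2(1+\alpha)^k\rceil.$$

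In a round with $n=n_k$, put $B_0=0$ and, for $1\le j\le n$,

$$\eta_j=\frac{2hj}{n(n+1)},\quad b_j=3\sigma\sqrt{\min\{j\log(2j),\,n\}},\quad B_j=2\eta_jb_j,\quad\rho=\frac{h\sigma^2}{(\beta+\sigma)\sqrt d\,n^2}.$$

The step sizes sum to $h$, so one descent stage imitates (2) with step $h$. The sequence $B_j$ is the cumulative outward push.

**Algorithm 1: Sparse Learning by Admission and Descent**

Start at $w_1=0$. For $k=0,1,2,\dots$, do the following.

1. **Admission.** Run the gate with $s=+1$, and then with $s=-1$. At each step of a gate:
   - Draw $g=\nabla f(w,z)$.
   - Each zero coordinate $i$ tosses a coin with heads probability
   $$\frac12+\frac{\operatorname{clip}(-sg_i-\beta)}{4\sigma},$$
   where clip is the projection onto $[-2\sigma,2\sigma]$.
   - If the gate accepts $i$, set $w_i=s\rho$. Nonzero weights do not move.
2. **Descent.** For $j=1,\dots,n_k$, draw $g=\nabla f(w,z)$ and update each nonzero weight, with $s_i=\operatorname{sgn}(w_i)$, by
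$$w_i\leftarrow s_i\big[\,|w_i|-\eta_j(s_ig_i+\beta)+B_j-B_{j-1}\big]_+ .$$

Let $\ell$ be the largest integer with $\ell2^\ell\le n$. There are three gates.

- **Gate 1** tosses one coin and accepts on heads. It needs no memory.
- **Gate 2** tosses $2^\ell$ blocks of $\ell$ coins, and accepts as soon as one block is all heads. One bit records whether the current block has shown a tail.
- **Gate 3** tosses the same blocks, and accepts at the end if every block contains a head. One state records that an earlier block failed. The other two record whether the current block has shown a head.

The position in the schedule is a function of $t$. Hence Algorithm 1 with Gate $m$ is an $m$-state method. Round $k$ reads at most $3n_k$ examples.

**Theorem 1.** *With any of the three gates, on every instance and for every $t\ge1$,*

$$\mathbb E[\phi(w_t)-\phi(w_*)]\le C\,\frac{LG^2}{\lambda^2t}.$$

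Theorem 1 needs no margin. Its dependence on $L,\lambda,t$ is that of the last-solution bound of Zhang et al. (2014, Theorem 3). It is a factor $\kappa$ above the rate $G^2/(\lambda t)$ of their sample-splitting algorithm.

### Sparse Learning without Memory

**Theorem 2.** *Use Gate 1 on an instance with margin $\gamma$. Then, for all $T\ge1$,*

$$\mathbb EN_T\le C\kappa\,(d-|\mathcal S|)\,\frac{\sigma^2}{\gamma^2}\log\!\Big(\frac{2\sigma}\gamma\Big)\log T+A.$$

*Moreover, if $w_t$ ends a round, then $\Pr(\operatorname{supp}(w_t)\ne\mathcal S)\le A/t^2$.*

Thus vanishing step sizes do not prevent exact sparsity. If only a final model is wanted, one can stop at the end of a round and dispense with the gradient average altogether.

### Sparse Learning with Two or Three States

**Theorem 3.** *On an instance with margin $\gamma$, for all $t\ge1$,*

$$\Pr(\tau>t)\le A\,t^{-\gamma/(16\sigma)}\ \text{ with Gate 2},\qquad\Pr(\tau>t)\le A\,t^{-2}\ \text{ with Gate 3}.$$

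*In particular, $\tau<\infty$ almost surely with Gate 2, and $\mathbb E\tau<\infty$ with Gate 3.*

The heavy tail for Gate 2 cannot be avoided with one bit, as we show next.

## Lower Bounds on the Memory

Let $\mathcal P_\mu$ be the instance

$$f(w,z)=\frac\lambda2\|w\|^2-\sum_{i=1}^d\Big(\beta+\frac\sigma2z_i\Big)w_i,\tag{3}$$

where the $z_i\in\{-1,1\}$ are independent with mean $\mu$. If $\mu>0$, all coordinates of $w_*$ are positive. Fix $0<\gamma<\min\{\beta,\sigma/4\}$. The instance $\mathcal P_{-2\gamma/\sigma}$ has $w_*=0$ and margin $\gamma$.

**Theorem 4.** *Run a one-state method on $\mathcal P_{-2\gamma/\sigma}$.*

*(a) If the method is consistent, then $\tau=\infty$ almost surely.*

*(b) If its expected error is $O(1/t)$ on every instance, then*

$$\liminf_{T\to\infty}\frac{\mathbb EN_T}{\log T}\ge\frac{d\sigma^2}{160\gamma^2}.$$

This matches Theorem 2 up to a factor $C\kappa\log(2\sigma/\gamma)$. For comparison, FOBOS leaves zero with probability at least $1/4$ at every step on this instance, whatever its positive step sizes. Its $\mathbb EN_T$ therefore grows linearly.

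**Theorem 5.** *Every consistent two-state method satisfies $\mathbb E\tau^{4\gamma/\sigma}=\infty$ on $\mathcal P_{-2\gamma/\sigma}$. In particular, $\mathbb E\tau=\infty$.*

By Theorem 3, one bit gives finite moments of every order below $\gamma/(16\sigma)$. For these margins, the critical moment order for one bit is therefore $\Theta(\gamma/\sigma)$.

## Conclusions

For coordinatewise methods under our assumptions, the dense gradient average in sparse online-to-batch conversion can be replaced by very little. Logarithmically many support errors need no memory, almost sure identification needs exactly two states, and a finite expected identification time needs exactly three.

The results are theoretical, and the constants in Algorithm 1 are not tuned for practice. We have not determined the best dependence on $\kappa$. Unbounded noise and memory shared between coordinates also remain open.

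## Appendix

We use the maximal Azuma inequality: a martingale with $X_0=0$ and increments bounded in absolute value by $\sigma$ satisfies

$$\Pr\Big(\max_{l\le j}|X_l|\ge x\Big)\le2e^{-x^2/(2j\sigma^2)}.\tag{4}$$

### The Gates

**Lemma 1.** *Let $u$ be the iterate at the start of a round. Condition on the past when the gate with sign $s$ starts, and suppose that coordinate $i$ is then zero. Put $D=-s\nabla_iF(u)-\beta$.*

*(a) The acceptance probability is at least $1/8$ if $D\ge0$, and at most $7/8$ if $D\le0$.*

*(b) Let $0<\gamma\le\sigma$, $D\le-\gamma/2$, $n\ge2\sigma/\gamma$ and $\theta=\gamma/(8\sigma)$. The acceptance probability is at most $(1-\theta)^\ell$ for Gate 2 and $\exp(-(1+\theta)^\ell)$ for Gate 3.*

*Proof.* During admission, $\|w-u\|\le\rho\sqrt d\le h\sigma/n^2$. So the conditional mean $\Delta$ of $y=-sg_i-\beta$ is within $\sigma/(2n)$ of $D$.

If $\Delta\ge\Delta_0$ and $|\Delta_0|\le\sigma$, then

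$$\operatorname{clip}(y)\ge\operatorname{clip}(y-\Delta+\Delta_0)=y-\Delta+\Delta_0.$$

The conditional heads probability is then at least $1/2+\Delta_0/(4\sigma)$. The reverse bound holds if $\Delta\le\Delta_0$. Acceptance is monotone in the coins, so we may compare with independent coins having these probabilities.

With fair coins the gates accept with probabilities $1/2$, $1-(1-2^{-\ell})^{2^\ell}$ and $(1-2^{-\ell})^{2^\ell}$. All lie in $[1/4,3/4]$. Changing at most $n$ heads probabilities by $1/(8n)$ changes these by at most $1/8$. This proves (a).

In (b) we have $\Delta\le-\gamma/4$, so heads has probability at most $(1-\theta)/2$. Gate 2 accepts with probability at most $2^\ell((1-\theta)/2)^\ell$. Gate 3 accepts with probability at most $\big(1-((1+\theta)/2)^\ell\big)^{2^\ell}$. ∎

### Analysis of One Round

Let $V(w)=\phi(w)-\phi(w_*)$. At the starting point $u$, the model minimized by an exact conversion step is $\sum_iq_i(w_i)$, where

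$$q_i(v)=\nabla_iF(u)(v-u_i)+\frac{(v-u_i)^2}{2h}+\beta|v|-\beta|u_i|.$$

Smoothness gives

$$V(w)\le V(u)+\sum_iq_i(w_i).\tag{5}$$

Split the available decrease as $-\min q_i=\Gamma_i+\Xi_i$, where

$$\Gamma_i=-\min\{q_i(v):vu_i\ge0\}.$$

Thus $\Xi_i\ge0$ is the part that requires a change of sign. If $u_i=0$, then $\Xi_i=0$ and $\Gamma_i=\frac h2[|\nabla_iF(u)|-\beta]_+^2$. If $u_i$ has sign $s\ne0$, then

$$\Xi_i=\frac1{2h}\big[h(s\nabla_iF(u)-\beta)-|u_i|\big]_+^2\le\frac h2(s\nabla_iF(u)+\beta)^2.\tag{6}$$

The sums $\Gamma=\sum_i\Gamma_i$ and $\Xi(u)=\sum_i\Xi_i$ obey the standard proximal gradient bounds

$$h\lambda V(u)\le\Gamma+\Xi(u)\le V(u).\tag{7}$$

The upper bound follows from (5). For the lower bound, use

$$\sum_iq_i(w_i)\le\phi(w)-\phi(u)+\tfrac12(h^{-1}-\lambda)\|w-u\|^2$$

at $w=u+h\lambda(w_*-u)$, together with strong convexity of $\phi$. Our potential is $W=V+c\,\Xi$, which satisfies $V\le W\le2V$.

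Let $x_0$ be the iterate after admission, and $x_1,\dots,x_n$ the descent iterates. Let $\xi_j$ be the gradient noise at descent step $j$, and define

$$X_{j,i}^*=\max_{l\le j}|\xi_{1,i}+\dots+\xi_{l,i}|,\qquad\nu_i=\frac hn\big(13\sigma\sqrt n+4X_{n,i}^*\big),\qquad Z=\frac{\|\nu\|^2}h.$$

Let $\mathcal G_i$ be the event that $X^*_{j,i}\le b_j$ for all $j\le n$. Conditionally on the past at the start of descent, (4) gives

$$\Pr(\mathcal G_i^c)\le2e^{-9/2}+\sum_{j\ge1}2(2j)^{-9/2}<\frac12,\qquad(\mathbb EZ^2)^{1/2}\le\frac{Chd\sigma^2}n.\tag{8}$$

Call $i$ *active* if $x_{0,i}\ne0$. Inactive coordinates are zero throughout the round. Reflect the axes so that $x_0\ge0$. For active $i$, put

$$D_i=-\nabla_iF(u)-\beta,\qquad\Gamma_i'=-\min_{v\ge0}q_i(v)\in[0,\Gamma_i].$$

Finally, let $Y=\sum_{i\text{ active}}\Gamma_i'\,\mathbf 1(\mathcal G_i)$.

**Lemma 2.** *On every sample path, each iterate $w$ of the round satisfies*

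$$V(w)\le11V(u)+9Z,\tag{9}$$

*and the last one satisfies*

$$W(x_n)\le V(u)-Y+36c\Gamma+6Z/c.\tag{10}$$

*Proof.* For active $i$ and $v\ge0$,

$$q_i(v)=-D_i(v-u_i)+\frac{(v-u_i)^2}{2h}=\frac{(v-u_i-hD_i)^2}{2h}-\frac h2D_i^2.$$

Hence $\Gamma_i'=hD_i^2/2$ if $u_i+hD_i\ge0$. Otherwise $|D_i|u_i/2\le\Gamma_i'\le hD_i^2/2$.

*Step 1: the trajectory.* Define

$$H_j=\sum_{l\le j}\eta_l=\frac{hj(j+1)}{n(n+1)},\qquad e_l=\nabla F(x_{l-1})-\nabla F(u),\qquad\zeta_i=\Big(\sum_{l=1}^n\frac{\eta_l}{H_l}e_{l,i}^2\Big)^{1/2}.$$

Let $M_j=\sum_{l\le j}\eta_l\xi_l$ and $R_j=\sum_{l\le j}\eta_le_l$. Summation by parts and Cauchy–Schwarz give, respectively,

$$|M_{j,i}|\le2\eta_jX_{j,i}^*,\qquad|R_{j,i}|\le H_j\zeta_i.\tag{11}$$

Up to and including its first visit to zero, an active coordinate satisfies

$$x_{j,i}=[u_i+H_jD_i+\varepsilon_{j,i}]_+,\qquad\varepsilon_{j,i}=x_{0,i}-u_i+B_j-M_{j,i}-R_{j,i}.\tag{12}$$

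Here $0\le x_{0,i}-u_i\le\rho$. For $j\ge1$, the definitions give

$$\rho+B_j+|M_{j,i}|\le(j/n)\nu_i\le\sqrt{H_j/h}\,\nu_i.\tag{13}$$

Therefore $|\varepsilon_{j,i}|\le\sqrt{H_j/h}\,E_i$, where $E_i=\nu_i+h\zeta_i$.

*Step 2: the interaction between coordinates.* We have

$$\big([u_i+H_jD_i]_+-u_i\big)^2\le2H_j\Gamma_i.$$

Indeed, the left side equals $H_j^2D_i^2$ if $u_i+hD_i\ge0$. Otherwise it equals $\min\{u_i,H_j|D_i|\}^2\le H_j|D_i|u_i$. Since $H_j$ increases and zero is absorbing, (12) gives

$$\|x_j-u\|^2\le\frac{H_j}h\big(4h\Gamma+2\|E\|^2\big)\qquad(1\le j\le n).$$

By (13), $x_0$ obeys the bound for $j=1$. Using $\|e_l\|\le L\|x_{l-1}-u\|$ and $\sum_l\eta_l=h$, we obtain

$$h^2\|\zeta\|^2\le c^2\big(4h\Gamma+2\|E\|^2\big).$$

Substitute this into $\|E\|^2\le2\|\nu\|^2+2h^2\|\zeta\|^2$ and rearrange. The result is

$$\|E\|^2/h\le4Z+16c^2\Gamma,\qquad\max_j\|x_j-u\|^2\le8h(\Gamma+Z).\tag{14}$$

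*Step 3: intermediate iterates.* If $u_i=0$, then $|\nabla_iF(u)|\le\beta+\sqrt{2\Gamma_i/h}$, so

$$q_i(\pm\rho)\le2\beta\rho+\Gamma_i+\rho^2/h\le\Gamma_i+3h\sigma^2/n.$$

Thus $V(w)\le V(u)+\Gamma+Z$ during admission.

During descent, consider the linear term $-D_i(x_{j,i}-u_i)$. If $D_i>0$, it is at most $\Gamma_i+(x_{j,i}-u_i)^2/(2h)$. If $D_i\le0$, it can be positive only when $x_{j,i}>u_i$. It then equals

$$|D_i|\big(\varepsilon_{j,i}-H_j|D_i|\big)\le\frac{\varepsilon_{j,i}^2}{4H_j}\le\frac{E_i^2}{4h}.$$

So $V(x_j)\le V(u)+\Gamma+\|x_j-u\|^2/h+\|E\|^2/(4h)$. Now (7) and (14) give (9).

*Step 4: progress.* We claim that each active coordinate satisfies

$$q_i(x_{n,i})\le-\Gamma_i'\mathbf 1(\mathcal G_i)+c\Gamma_i+\frac{E_i^2}{ch}.\tag{15}$$

There are three cases.

- If $x_{n,i}>0$, then $q_i(x_{n,i})=\varepsilon_{n,i}^2/(2h)-hD_i^2/2\le-\Gamma_i'+E_i^2/(2h)$.
- If the coordinate first hits zero at step $j$ and $D_i\le0$, then $u_i+hD_i\le u_i+H_jD_i\le E_i$. Hence
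$$q_i(0)=-\Gamma_i'+\frac{[u_i+hD_i]_+^2}{2h}\le-\Gamma_i'+\frac{E_i^2}{2h}.$$
- If it first hits zero at step $j$ and $D_i>0$, then $u_i\le E_i$. Hence
$$q_i(0)=D_iu_i+\frac{u_i^2}{2h}\le c\Gamma_i+\frac{E_i^2}{2ch}+\frac{E_i^2}{2h}.$$
On $\mathcal G_i$ we also have $B_j\ge|M_{j,i}|$. Then (11) and (12) force $D_i\le\zeta_i$, so $\Gamma_i'\le E_i^2/(2h)$.

This proves (15). Summing it and using (5) and (14),

$$V(x_n)\le V(u)-Y+17c\Gamma+4Z/c.\tag{16}$$

Only nonzero coordinates of $x_n$ contribute to $\Xi(x_n)$. For these, $hD_i=x_{n,i}-u_i-\varepsilon_{n,i}$. By (6), smoothness and (14),

$$\Xi(x_n)\le\frac3{2h}\Big((1+c^2)\|x_n-u\|^2+\|E\|^2\Big)\le19(\Gamma+Z).$$

Adding $c$ times this to (16) proves (10). ∎

### Proof of Theorem 1

Condition on the past at the start of a round. If $u_i\ne0$, then $i$ is active and $\Gamma_i'=\Gamma_i$.

If $u_i=0$ and $\Gamma_i>0$, one sign has $D>0$ in Lemma 1 and the other has $D<0$. The coordinate is admitted with the former sign with probability at least $1/64$, and then $\Gamma_i'=\Gamma_i$. With (8), this gives $\mathbb EY\ge\Gamma/128$.

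Since $0\le Y\le V(u)$,

$$\mathbb E(V(u)-Y)^2\le V(u)^2-V(u)\,\mathbb EY\le\big(V(u)-\Gamma/256\big)^2.$$

Note that $1/256-36c\ge c$. By (10), (8) and Minkowski's inequality,

$$\big(\mathbb EW(x_n)^2\big)^{1/2}\le V(u)-c\Gamma+Chd\sigma^2/n.$$

By (7),

$$V(u)-c\Gamma=W(u)-c(\Gamma+\Xi(u))\le(1-2\alpha)W(u).$$

Let $u^{(k)}$ start round $k$, and put $y_k=(1+\alpha)^k\big(\mathbb EW(u^{(k)})^2\big)^{1/2}$, now without conditioning. Then

$$y_{k+1}\le(1-\alpha)y_k+Chd\sigma^2.$$

Also $y_0=V(0)\le\|\nabla F(0)\|^2/(2\lambda)$ and $h/\alpha=4/(c\lambda)$. Thus $y_k\le CG^2/\lambda$.

Let $V_k^*$ be the largest value of $V$ in round $k$, including both endpoints. By (8) and (9),

$$\big(\mathbb E(V_k^*)^2\big)^{1/2}\le\frac{CG^2}{\lambda n_k}.\tag{17}$$

Every time $t$ in round $k$ satisfies

$$t\le1+3\sum_{l\le k}n_l\le C\kappa n_k.\tag{18}$$

Together, (17) and (18) prove the theorem. ∎

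### Proofs of Theorems 2 and 3

Call a round *calm* if $\|\nu\|\le h\gamma/8$ and all its iterates satisfy

$$\|w-w_*\|\le\min\Big\{\frac{h\gamma}8,\ \frac12\min_{i\in\mathcal S}|w_{*,i}|\Big\},$$

where an empty minimum is infinite. By strong convexity, (8), (17) and Markov's inequality, round $k$ fails to be calm with probability at most $A/n_k^2$.

In a calm round no coordinate of $\mathcal S$ is zero. For $i\notin\mathcal S$ and either sign $s$, every iterate has $s\nabla_iF(w)+\beta\ge\gamma/2$. So if $i$ is nonzero after descent step $j$, then

$$H_j\gamma/2<|u_i|+\rho+B_j+|M_{j,i}|.\tag{19}$$

For $j=n$ the right side is at most $h\gamma/4$ by (13), which is impossible. Thus *a calm round ends with support exactly $\mathcal S$*. With (18), this proves the last assertion of Theorem 2.

**Gate 1.** Suppose that rounds $k-1$ and $k$ are calm, and let $i\notin\mathcal S$. Then $u_i=0$ in round $k$. Divide (19) by $\eta_j$, and use (11), $\rho\le\eta_1\sigma$ and $H_j/\eta_j=(j+1)/2$. This gives

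$$j\gamma/4<\sigma+6\sigma\sqrt{j\log(2j)}+2X_{j,i}^*.$$

For $j\ge j_0=C(\sigma/\gamma)^2\log(2\sigma/\gamma)$, this forces $X_{j,i}^*\ge j\gamma/16$. By (4), the probabilities of these events sum to at most $C\sigma^2/\gamma^2$.

Admission takes two steps. Hence coordinate $i$ contributes at most $Cj_0$ expected errors in round $k$ on the event that both rounds are calm. At most $2+C\kappa\log T$ rounds begin by time $T$. The complementary events, together with round $0$, contribute at most $A\sum_kn_k/n_k^2<\infty$. This proves Theorem 2.

**Gates 2 and 3.** If round $k-1$ is calm, every $i\notin\mathcal S$ starts round $k$ at zero, with $D\le-\gamma/2$ for both signs. If none of them is admitted and round $k$ is calm, all iterates of round $k$ have support $\mathcal S$.

For large $k$, Lemma 1(b) applies and $\ell\ge\frac12\log_2n_k$. Take a union bound over at most $2d$ gate runs. The probability of any support error in round $k$ is then at most

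$$A\,n_k^{-\gamma/(16\sigma)}\ \text{ for Gate 2},\qquad A\,n_k^{-2}\ \text{ for Gate 3}.$$

If $\tau>t$, then by (18) an error occurs in a round with $n_k\ge t/(C\kappa)$. Summing the geometric series over these rounds proves Theorem 3. ∎

### Proof of Theorem 4

On (3), the pair held by coordinate $i$ is a Markov chain driven only by its own signs $z_i$ and fresh randomness. Fix one coordinate and drop its index. Let $\mu=2\gamma/\sigma<1/2$, and let $P$ and $Q$ denote probability under $\mathcal P_{-\mu}$ and $\mathcal P_\mu$. The likelihood ratio of one sign lies in $[1/3,3]$.

**(a)** There is only one zero state. Let $p_t$ and $p_t'$ be the probabilities of leaving it at step $t$ under $P$ and $Q$.

Suppose that $P(\tau\le t_0)>0$. Then $P(w_{t_0}=0)>0$ and $\prod_{t\ge t_0}(1-p_t)>0$. So $p_t<1$ for $t\ge t_0$, and $\sum_tp_t<\infty$. The likelihood ratio bound transfers these properties to $Q$ and $p_t'$. Hence $Q(w_t=0\text{ for all }t\ge t_0)>0$, contradicting consistency.

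**(b)** From a given state at a given time, let $K_\pm$ be the law of the next state when $z=\pm1$. The transition laws satisfy $K^P-K^Q=\mu(K_--K_+)$, and both are at least $(K_++K_-)/4$. Therefore

$$\mathrm{KL}(K^P\|K^Q)\le\chi^2(K^P\|K^Q)\le4\mu^2\|K_+-K_-\|_1.$$

This is always at most $8\mu^2$. From the zero state, $\|K_+-K_-\|_1$ is at most twice the sum of the two exit probabilities, and so is at most $8p_t$.

Put $\bar N=\sum_{t\le T}P(w_t\ne0)$. By the chain rule, the divergence between the laws of the first $T$ states is at most

$$8\mu^2\bar N+32\mu^2\sum_{t<T}P(w_t=0,\ w_{t+1}\ne0)\le40\mu^2\bar N.$$

The assumed rate and strong convexity give $Q(w_t=0)\le A/t$. For an independent uniform index $J\in\{1,\dots,T\}$, we thus have

$$P(w_J=0)=1-\bar N/T,\qquad Q(w_J=0)\le A\log(eT)/T.$$

Data processing yields

$$40\mu^2\bar N\ge\Big(1-\frac{\bar N}T\Big)\log\frac T{A\log(eT)}-\log2.$$

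Hence $\liminf\bar N/\log T\ge1/(40\mu^2)$. Summing over the coordinates proves (b). ∎

### Proof of Theorem 5

The key fact is that a two-state chain cannot separate two coins much better than a single run of heads does.

**Lemma 3.** *Let the signs $z_t$ be i.i.d., with $P(z_t=1)=p$ and $Q(z_t=1)=q$, where $0<p<1/2<q<1$. Define $a\in(0,1)$ by $p^a=q$. Let $\chi_{t+1}=\Phi_t(\chi_t,z_t,U_t)$ be a two-valued chain with a fixed start, where $U_t$ is fresh randomness with the same law under $P$ and $Q$. Then every event $\mathcal E$ determined by $(\chi_t,z_t,U_t)$ satisfies*

$$Q(\mathcal E)\le2P(\mathcal E)^a.$$

*Proof.* Assume inductively that the bound holds for the two events $\{\chi_t=x\}$, as it does at the start. Fix $U_t$ and write

$$\mathcal E=\bigcup_x\{\chi_t=x,\ z_t\in I_x\},\qquad I_x\subseteq\{-1,1\}.$$

If both sets $I_x$ are nonempty, then $P(\mathcal E)\ge p$, so $2P(\mathcal E)^a\ge2q>1$.

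Otherwise $\mathcal E=\{\chi_t=x,\ z_t\in I\}$ for one $x$. Each of the four sets $I$ satisfies $Q(z_t\in I)\le P(z_t\in I)^a$, so the bound follows by independence.

Averaging over $U_t$ preserves the bound, by Jensen's inequality. The events $\{\chi_{t+1}=x\}$ are of the stated form, which completes the induction. ∎

Now let $\mu=2\gamma/\sigma<1/2$, $r=2\mu$ and $p=(1-\mu)/2$. As $q\downarrow1/2$,

$$\frac1a-1\ \longrightarrow\ \log_2\frac1{1-\mu}<r.$$

Fix $q>1/2$ with $ra>1-a$. Let $P$ and $Q$ refer to $\mathcal P_{-\mu}$ and $\mathcal P_{2q-1}$, and again consider one coordinate. Suppose, for a contradiction, that $\mathbb E_P\tau^r<\infty$.

For a zero state $x$ at time $t$, let $\vartheta$ be the next time the weight is nonzero, and define

$$v_t(x)=\mathbb E_P\big[\vartheta^r\,\mathbf 1(\vartheta<\infty)\ \big|\ \text{state }x\text{ at time }t\big],$$

with the integrand equal to zero when $\vartheta=\infty$. If $\vartheta<\infty$, then $\tau>\vartheta>t$. Hence

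$$\sum_xP(\text{zero state }x\text{ at time }t)\,v_t(x)\le\mathbb E_P[\tau^r\mathbf 1(\tau>t)]\longrightarrow0,$$

while $P(w_t=0)\to1$. Given $\delta\in(0,1/2)$, there is therefore a $t_0$ such that, for each $t\ge t_0$, some zero state $x_t^\circ$ of positive probability has $v_t(x_t^\circ)\le\delta$.

Define a two-valued chain as follows. Start in $x_{t_0}^\circ$ at time $t_0$ and follow the method. Whenever the weight would become nonzero at a time $t$, record an *alarm* and move to $x_t^\circ$ instead.

Under $P$, after the start or any alarm, a further alarm occurs with probability at most $\delta$. Its expected contribution to the sum of $t^r$ over alarm times is also at most $\delta$. By the strong Markov property,

$$\sum_tt^rP(\text{alarm at }t)\le\sum_{j\ge0}\delta^{j+1}\le2\delta.$$

Under $Q$, the original method also reaches $x_{t_0}^\circ$ at time $t_0$ with positive probability, since the two laws are equivalent over finite horizons. By consistency, it must then leave zero almost surely. So an alarm occurs with $Q$-probability one. Lemma 3 and Hölder's inequality give

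$$1\le\sum_tQ(\text{alarm at }t)\le2\sum_tP(\text{alarm at }t)^a\le2(2\delta)^a\Big(\sum_{t\ge1}t^{-ra/(1-a)}\Big)^{1-a}.$$

The last series converges and does not depend on $\delta$. Letting $\delta\to0$ gives the contradiction. ∎
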